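\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{The regret of following the leader in logistic regression\\ and exp-concave optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret of Follow The Leader (FTL) with a fixed ridge penalty in adversarial logistic regression. In every fixed dimension $d\ge2$ it has exact order $n/\log n$. The lower bound holds against the comparator $0$. It also holds for the Semi-Online Step (SOS), whose known logarithmic bound has constants that depend on the trajectory. The usual improper corrections do not restore a logarithmic rate: the Laplace approximation and sequential normalized maximum likelihood can suffer a regret $n^{1-4/(d+2)}$, up to logarithmic factors. Bounding the domain does not rescue the leader on general exp-concave losses. For Lipschitz exp-concave losses on the unit ball, where logarithmic regret is achievable, FTL has regret $n^{1-\Theta(1/d)}$ and the best sequence of convex regularizers has regret $\Theta(\sqrt n)$.
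\end{abstract}

\section{Introduction}
In online convex optimization, the simplest way to avoid tuning a step size is to refit the model on all the past data. This strategy is called Follow The Leader (FTL), and recursive second-order methods are often justified as cheap substitutes for it. We study the regret of the strategy itself, starting with logistic regression. At round $t$ a forecaster sees $X_t\in\R^d$ with $\|X_t\|\le1$ and outputs $\hat u_t\in\R$. Then $y_t\in\{-1,1\}$ is revealed. With $\ell(u)=\log(1+e^{-u})$, the regret against $\theta\in\R^d$ is
$$
R_n(\theta)=\sum_{t=1}^n\big(\ell(y_t\hat u_t)-\ell(y_t\theta^TX_t)\big).
$$
The forecaster is proper if $\hat u_t=\theta_t^TX_t$ with $\theta_t$ computed from the previous rounds.

On a bounded domain the logistic loss is exp-concave. \citet{hazan2007} obtained a $\mathcal O(d\log n)$ regret for all Lipschitz exp-concave losses on such a domain. They proved this rate for FTL when each loss is a function of one linear form with second derivative bounded from below. For general exp-concave losses they followed the leader of quadratic approximations instead. To our knowledge, it has remained unknown whether the approximation is needed. Related settings suggest that it is not. The regularized leader has excess risk $\mathcal O(d/n)$ on i.i.d.\ exp-concave losses \citep{koren2015}, and FTL adapts to the curvature of the domain \citep{huang2017}. The closest negative result we know is due to \citet{zimmert2022}. In portfolio selection, where gradients are unbounded, they show that the leader with a log-barrier has a regret exponential in $d$. That regret is still polylogarithmic in $n$ for fixed $d$.

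\citet{vilmarest2019} proposed to dispense with the bounded domain and with the exp-concavity constant. They regard the Extended Kalman Filter (EKF) as an approximation of FTL, and they introduce an intermediate algorithm, the Semi-Online Step (SOS). Their adversarial bound for SOS is $\log n$ times a factor of order $e^{2D}$, where $D$ bounds the logits along the trajectory of the algorithm. They ask whether $e^{2D}$ can be lowered to $e^D$ and whether the bound carries over to the EKF. Their later work treats i.i.d.\ data \citep{vilmarest2021}. Since $D$ is not controlled, the worst-case regret of SOS and of the unconstrained leader was left undetermined.

Our first result settles it for the leader. With a fixed ridge penalty and in any fixed dimension $d\ge2$, the regret of FTL has order $n/\log n$. A single planar sequence forces this regret on both FTL and SOS, against $\theta=0$. Thus a logarithmic adversarial bound for the EKF cannot come from its proximity to these two algorithms. The obstruction differs from the $\Omega(\sqrt n)$ lower bound of \citet{hazan2014}, which applies to all proper forecasters but requires comparators of norm at least of order $\log n$. The harder half of our result is the upper bound, because the standard stability argument gives only $\mathcal O(n)$ for a fixed penalty. We prove it by a multiscale induction on the dimension. We also obtain the dependence $e^D$ conjectured for SOS.

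Improper forecasters are the usual remedy in logistic regression. The Bayesian mixture has regret $\mathcal O(d\log n)$ \citep{kakade2005,foster2018}, and faster algorithms with logarithmic regret are known \citep{jezequel2020,digennaro2026}. Two classical shortcuts only apply a correction to the leader. These are the Laplace approximation \citep{mackay1992} and sequential normalized maximum likelihood \citep[SNML,][]{roos2008}. SNML has logarithmic regret in exponential families under boundedness conditions \citep{kotlowski2011}, and a close relative has fast rates in i.i.d.\ logistic regression \citep{mourtada2022}. We show that every forecaster that agrees with the leader to first order in $X_t$ can suffer a regret $n^{1-4/(d+2)-o(1)}$. This covers both shortcuts.

Finally we return to the setting of \citet{hazan2007} and show that their approximation is needed. The regret of FTL lies between $n^{1-2/(d+1)}$ and $n^{1-1/(2d+1)}$. Moreover, no sequence of convex regularizers achieves $o(\sqrt n)$, even in the plane. In the worst case, exp-concavity therefore brings nothing to the regularized leader beyond convexity. In Bayesian terms, the posterior mean has logarithmic regret on these losses \citep{hazan2007}, while the posterior mode has regret $\Omega(\sqrt n)$ under every log-concave prior.

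All the lower bounds have the same cause. The leader feels the curvature of the past losses only at its current position, so an adversary who moves it can make that curvature disappear. The plan of steering the leader through well-chosen points and summing its stability terms is that of \citet{zimmert2022}.

Section \ref{sec:ftl} treats FTL and SOS, and Section \ref{sec:improper} treats improper forecasters. Section \ref{sec:exp} is devoted to exp-concave losses, and Section \ref{sec:future} lists what remains open. The intermediate results are proved in the appendices.

\section{Follow The Leader and the Semi-Online Step}\label{sec:ftl}
We define the two algorithms in Section \ref{sec:def} and give a common expression of their losses in Section \ref{sec:id}. The regret bounds follow in Section \ref{sec:bounds}. The letters $c$ and $C$ denote positive constants that depend only on $d$ and on the prior variance $p$, and that may change from line to line.

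\subsection{Construction of the algorithms}\label{sec:def}
We call $z_t=y_tX_t$ a \emph{row} and $\theta^Tz_t$ its \emph{margin} at $\theta$. Any vector of the unit ball is a possible row. With $\sigma(u)=1/(1+e^{-u})$, we have
\begin{equation}\label{eq:loss}
\ell'(u)=-\sigma(-u),\qquad \tfrac14e^{-|u|}\le\ell''(u)\le \min\big(e^{-|u|},\tfrac14\big),\qquad |\ell'''(u)|\le\ell''(u),\qquad u\,\ell'''(u)\le0 .
\end{equation}
The third property is the self-concordance of \citet{bach2010}. It implies $\ell''(u+h)\le e^{|h|}\ell''(u)$. Fix $p>0$ and let
$$
\Phi_t(\theta)=\sum_{s=1}^t\ell(\theta^Tz_s)+\frac{\|\theta\|^2}{2p},\qquad t\ge0 .
$$
Both algorithms are proper and start from $0$. Their updates are
$$
\text{FTL:}\quad\theta^*_{t+1}=\arg\min_{\theta\in\R^d}\Phi_t(\theta),\qquad\qquad
\text{SOS:}\quad\tilde\theta_{t+1}=\tilde\theta_t-\nabla^2\Phi_t(\tilde\theta_t)^{-1}\ell'(\tilde\theta_t^Tz_t)\,z_t .
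$$
The second one is Algorithm 1 of \citet{vilmarest2019} with $\tilde P_1=pI$. We write $\theta_t$ for either sequence and set
$$
\Delta_t=\theta_{t+1}-\theta_t,\qquad g_t=\ell'(\theta_t^Tz_t)z_t,\qquad H_t=\nabla^2\Phi_t(\theta_t).
$$
As $\Phi_t$ is $1/p$-strongly convex, both algorithms satisfy $\|\Delta_t\|\le p\|g_t\|\le p$.

\subsection{Comparison of their cumulative losses}\label{sec:id}
Following \citet{vilmarest2019}, we measure the departure from the leader by the residual $S_t=\nabla\Phi_{t-1}(\theta_t)$. We also define the stability term
$$
\delta_t=\Phi_t(\theta_t)-\Phi_t(\theta_{t+1})+S_{t+1}^T\Delta_t\ \ge\ \frac{\|\Delta_t\|^2}{2p}.
$$

\begin{lemma}\label{lem:id}
For both algorithms and any $\theta\in\R^d$,
$$
\sum_{t=1}^n\ell(\theta_t^Tz_t)=\Phi_n(\theta_{n+1})+S_{n+1}^T(\theta-\theta_{n+1})+\sum_{t=1}^n\Big(\delta_t+(S_{t+1}-S_t)^T(\theta_t-\theta)\Big).
$$
\end{lemma}
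\begin{proof}
Let $W_t=\Phi_{t-1}(\theta_t)+S_t^T(\theta-\theta_t)$. Then $W_1=0$ and $W_{t+1}=\Phi_t(\theta_t)-\delta_t+S_{t+1}^T(\theta-\theta_t)$. It remains to sum the increments $W_{t+1}-W_t$.
\end{proof}

For FTL the residual vanishes. Let $E_t=\min\Phi_t$. This sequence is nondecreasing, $0\le E_t\le t\log2$, and
\begin{equation}\label{eq:ftl}
\ell(\theta_t^{*T}z_t)=E_t-E_{t-1}+\delta_t,\qquad 0\le\delta_t\le\frac p2\|g_t\|^2,\qquad \delta_t\le|\Delta_t^Tz_t| .
\end{equation}
The last inequality holds because $\theta^*_t$ minimizes $\Phi_{t-1}$ and $\ell$ is $1$-Lipschitz.

For SOS we have $H_t\Delta_t=-g_t$, so that $S_{t+1}-S_t=\nabla\Phi_t(\theta_{t+1})-\nabla\Phi_t(\theta_t)-H_t\Delta_t$. Taylor's formula and \eqref{eq:loss} give
\begin{align}
S_{t+1}-S_t&=\sum_{s\le t}z_s\,(\Delta_t^Tz_s)^2\int_0^1(1-\lambda)\,\ell'''\big((\theta_t+\lambda\Delta_t)^Tz_s\big)\,d\lambda,\label{eq:res}\\
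\|S_{t+1}-S_t\|&\le\frac{e^p}2\sum_{s\le t}\|z_s\|\,\ell''(\theta_t^Tz_s)\,(\Delta_t^Tz_s)^2.\label{eq:resb}
\end{align}

\subsection{The regret bounds and their proof}\label{sec:bounds}
\begin{theorem}\label{th:main}
Let $d\ge2$ and $p>0$.
\begin{enumerate}
\item[(i)] For every $n\ge n_0(p)$ there is a sequence $(X_t,y_t)_{t\le n}$ on which both FTL and SOS satisfy
$$
R_n(0)\ge\frac{p\,n}{25000\log n}.
$$
\item[(ii)] For every $n\ge2$, every sequence and every $\theta\in\R^d$, FTL satisfies
$$
R_n(\theta)\le\frac{\|\theta\|^2}{2p}+\frac{Cn}{\log n}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We use only two coordinates, and the others stay at zero. Let $M=\lceil32\log n\rceil$, $J=\lfloor n/(41M)\rfloor$, $K=10JM$ and
$$
a=\Big(\frac1M,0\Big),\qquad b^\pm=\Big(-\frac12,\pm\frac12\Big).
$$
The rows come in three phases:
\begin{enumerate}
\item the triple $(a,a,-a)$, repeated $K$ times;
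\item the pair $(b^+,b^-)$, repeated $J$ times;
\item the row $-a$, repeated $9JM$ times.
\end{enumerate}
This makes at most $n$ rows. We complete them with null rows, which change neither $\theta_t$ nor $S_t$.

As in \citet{hazan2014}, many small rows hold the first coordinate at a large value. The rows $b^\pm$ are then so badly classified that they act as linear losses, and the second coordinate oscillates without damping. The next lemma makes this precise and is proved in Appendix \ref{app:main}.

\begin{lemma}\label{lem:track}
For $n\ge n_0(p)$ and for both algorithms, $V=\sum_{t\le n}\|S_{t+1}-S_t\|$ is bounded by a constant depending only on $p$, and $\|\theta_t\|\le2M$ for all $t\le n+1$. If $t$ or $t-1$ belongs to Phase 2, then $\theta_t^Tb^\pm\le-2\log n$.
\end{lemma}

The rows sum to zero. Hence $\nabla\Phi_n(0)=0$ and $\Phi_n\ge\Phi_n(0)=n\log2$. Lemma \ref{lem:id} with $\theta=0$ then gives
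$$
R_n(0)\ge\sum_{t=1}^n\delta_t-4MV .
$$
Let $v_t$ be the second coordinate of $\theta_t$. Let $\chi_t\in\{0,1\}$ be the number of rows $b^+$ minus the number of rows $b^-$ before round $t$. If $t$ or $t-1$ is in Phase 2, then $\sigma(-\theta_t^Tb^\pm)\ge1-n^{-2}$, so the second coordinate of $S_t$ is within $1/n$ of $v_t/p-\chi_t/2$. Since $\chi_t$ changes at each round of Phase 2, these rounds satisfy
$$
\frac{|v_{t+1}-v_t|}p\ge\frac12-\frac2n-\|S_{t+1}-S_t\| .
$$
The right-hand side is at least $1/4$ except on at most $8V$ of them, and then $\delta_t\ge p/32$. We obtain $R_n(0)\ge pJ/16-pV/4-4MV$. The claim follows because $16\cdot41\cdot32<25000$.
\end{proof}

\begin{proof}[Proof of (ii)]
Summing \eqref{eq:ftl} and using $E_n\le\Phi_n(\theta)$, we get $R_n(\theta)\le\|\theta\|^2/(2p)+\sum_t\delta_t$. Given $L\ge2$, we call round $t$ \emph{critical} if
$$
|\theta_t^{*T}z_t|\le\log L\qquad\text{and}\qquad\delta_t\ge1/L .
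$$
A critical row brings curvature when it arrives. This curvature may be lost later, so the usual log-determinant potential does not bound the number of such rounds. We replace it by the following lemma, proved in Appendix \ref{app:main}.

\begin{lemma}\label{lem:crit}
Let $\gamma=(36d^2)^{-d}$. On any sequence, at most $CL^{d+3}n^{1-\gamma}$ rounds are critical.
\end{lemma}

Take $L=n^{\gamma/(d+4)}$. We may assume $L\ge2$, since otherwise $n\le C$ and $\delta_t\le p/2$ suffices. We split the sum of the $\delta_t$ into four parts.
\begin{itemize}
\item The critical rounds contribute at most $Cn/L$, by Lemma \ref{lem:crit}.
\item The rounds with $\delta_t<1/L$ contribute at most $n/L$.
\item The rounds with margin above $\log L$ have $\|g_t\|\le1/L$. They contribute at most $pn/(2L^2)$.
\item Each round with margin below $-\log L$ has a loss at least $\log L$. By \eqref{eq:ftl} the total loss is at most $(\log2+p/2)n$. These rounds therefore contribute at most $Cn/\log L$.
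\end{itemize}
The total is at most $Cn/\log n$.
\end{proof}

For SOS we have the following upper bound, also proved in Appendix \ref{app:main}.

\begin{proposition}\label{prop:sos}
Let $D=\max_{s\le t\le n}|\tilde\theta_t^TX_s|$. For every sequence and every $\theta$, SOS satisfies
$$
R_n(\theta)\le\frac{\|\theta\|^2}{2p}+\Big(1+\frac{e^p(p+\|\theta\|)}2\Big)\min\Big(pn,\ 4e^Dd\log(1+pn)\Big).
$$
\end{proposition}

The worst-case regret of SOS against $0$ thus lies between $cn/\log n$ and $Cn$. For fixed $p$, the second bound has the dependence $e^D$ conjectured by \citet{vilmarest2019}. They define $D$ with $s=t$, but their proof also uses the pairs $s\le t$. Such bounds are compatible with Theorem \ref{th:main}, because $e^D\ge n^2$ on our sequence.

\section{Improper forecasters centered at the leader}\label{sec:improper}
A forecaster that sees $X_t$ may correct the prediction of the leader according to its uncertainty. We show that no second-order correction yields a logarithmic regret.

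\subsection{Discussion on the assumption}
Write $u_t=\theta_t^{*T}X_t$.

\begin{assumption}\label{ass}
The forecaster is deterministic, and there is $\kappa\ge0$ such that $|\hat u_t-u_t|\le\kappa\|X_t\|^2$ for every past and every $X_t$.
\end{assumption}

The Laplace approximation gives to $y$ the probability $\mathbb E[\sigma(y\theta^TX_t)]$, where $\theta$ is Gaussian with mean $\theta_t^*$ and covariance $\nabla^2\Phi_{t-1}(\theta^*_t)^{-1}\preccurlyeq pI$. For $\xi\sim\mathcal N(0,s)$ we have
$$
\frac{\sigma(u+\xi)}{\sigma(u)}=\frac1{\sigma(u)+\sigma(-u)e^{-\xi}}\le\sigma(u)+\sigma(-u)e^{\xi}.
$$
The expectation of this ratio is at most $e^{s/2}$, and at least $e^{-s/2}$ by Jensen's inequality. Here $s\le p\|X_t\|^2$, so Assumption \ref{ass} holds with $\kappa=p$.

SNML gives to $y$ a probability proportional to $\exp(-E_t^y)$, where $E_t^y=\min_\theta\big(\Phi_{t-1}(\theta)+\ell(y\theta^TX_t)\big)$. Let $\delta_t^y$ be the stability term of FTL when $y_t=y$. By \eqref{eq:ftl}, $\hat u_t=u_t+\delta_t^{1}-\delta_t^{-1}$, so Assumption \ref{ass} holds with $\kappa=p/2$.

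The exact Bayesian mixture with the same Gaussian prior is centered at the posterior mean instead of the mode. Its regret is at most $\|\theta\|^2/(2p)+\mathcal O(d\log(1+pn))$ \citep{kakade2005}.

\subsection{Regret lower bound}
\begin{theorem}\label{th:improper}
Let $d\ge3$ and let Assumption \ref{ass} hold. For every $n\ge n_0(d,p,\kappa)$ there is a sequence on which
$$
R_n(0)\ge c\,\frac{n^{1-4/(d+2)}}{(\log n)^5}.
$$
\end{theorem}

\begin{proof}
We split vectors as elements of $\R\times\R^{d-1}$ and set
$$
h=2\log n,\qquad r=h\,n^{2/(d+2)},\qquad B=rh^2,\qquad\varepsilon=\frac{2h}B,\qquad J=\Big\lfloor\frac{n^{(d-2)/(d+2)}}{h^5}\Big\rfloor .
$$
For large $n$, a volume argument provides unit vectors $\omega_1,\dots,\omega_J\in\R^{d-1}$ at mutual distances at least $2\sqrt{h/r}$. We define \emph{targets} and \emph{probes} by
$$
\vartheta_j=(B,r\omega_j),\qquad \xi_j=\tfrac12(-r/B,\omega_j).
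$$
They satisfy $\vartheta_j^T\xi_j=0$ and $\vartheta_k^T\xi_j\le-h$ for $k\ne j$. We move the leader with two types of rows, both of norm at most $2\varepsilon$:
\begin{itemize}
\item type I rows $(\lambda,0)$ with $|\lambda|\le1/B$, whose margin is the same at all the targets;
\item type II rows $\varepsilon(-1,v)$ with $\|v\|\le1$, whose margin is at most $\varepsilon(r-B)\le-h$ at all the targets.
\end{itemize}
The next lemma is proved in Appendix \ref{app:improper}.

\begin{lemma}\label{lem:steer}
After any $t$ rounds, let $\Gamma=1+\|\nabla\Phi_t(\vartheta_j)\|$. One can make $\vartheta_j$ the leader by appending at most $CB\Gamma$ rows of types I and II, whose norms sum to at most $C\Gamma$.
\end{lemma}

For $j=1,\dots,J$ we bring the leader to $\vartheta_j$, present $X_t=\xi_j$, and choose $y_t$ such that $y_t\hat u_t\le0$. After the last probe we append the fewest identical rows of norm at most $\varepsilon$ that make all the rows sum to zero. We complete the sequence with null rows.

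\emph{Length of the sequence.} For $j=1$ we have $\Gamma\le CB$. Just before probe $j$, the gradient at $\vartheta_j$ vanishes. Each row already played is either of type I, or has margins of the same sign and of modulus at least $h$ at $\vartheta_j$ and $\vartheta_{j+1}$. Its gradients at these two points differ by at most $n^{-2}$. As long as at most $n$ rows have been played, the move to $\vartheta_{j+1}$ therefore has
$$
\Gamma\le1+\frac{2r}p+\frac1n+1\le Cr .
$$
For large $n$ we have $B\le Jr$. By induction on $j$, the norms of all the rows sum to at most $CJr$, and at most $CBJr\le Cn/h\le n$ rows precede the null ones. The squared norms of the rows other than the probes sum to at most $C\varepsilon Jr\le CJ/h$.

\emph{Stability at a probe.} Let $t$ be the round of probe $j$, and consider $\lambda\mapsto\Phi_t(\vartheta_j+\lambda(0,y_t\omega_j))$ on $[0,1]$. Its derivative at $0$ is $-1/4$. Along this segment the type I rows have constant margins, and the other earlier rows have margins of modulus at least $h-1$. The second derivative is thus at most $1/p+1/16+ne^{1-h}\le1+1/p$. Taking $\lambda=p/(4(1+p))$ gives $\delta_t\ge p/(32(1+p))$.

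\emph{Conclusion.} The rows sum to zero, so $E_n=n\log2$. By \eqref{eq:ftl}, FTL has total loss $n\log2+\sum_t\delta_t$. At a probe, the forecaster loses at least $\log2$, which is the loss of FTL. At any other round it gains at most $\kappa\|X_t\|^2$ over FTL. Hence
$$
R_n(0)\ge J\Big(\frac p{32(1+p)}-\frac{C\kappa}h\Big),
$$
and the result follows for large $n$.
\end{proof}

In fixed dimension the exponent cannot be raised to $1$. Indeed Lemma \ref{lem:crit} implies the following bound, as shown in Appendix \ref{app:improper}.

\begin{proposition}\label{prop:snml}
For every sequence and every $\theta$, SNML satisfies $R_n(\theta)\le\|\theta\|^2/(2p)+Cn^{1-\gamma/(2d+8)}$.
\end{proposition}

\section{Exp-concave losses on a bounded domain}\label{sec:exp}
The previous sequences push the leader far from the origin, where the exp-concavity constant of the logistic loss degenerates. We now fix the domain and all the constants. Let $\mathcal B$ be the unit ball of $\R^d$. Let $\mathcal E$ be the set of $1$-Lipschitz functions $f:\mathcal B\to\R$ such that $e^{-f}$ is concave. The set $\mathcal E$ is convex, because a geometric mean of positive concave functions is concave. For losses $f_t\in\mathcal E$ and predictions $w_t\in\mathcal B$ we write
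$$
F_t=\sum_{s\le t}f_s,\qquad R_n=\sum_{t=1}^nf_t(w_t)-\min_{\mathcal B}F_n .
$$
The algorithms of \citet{hazan2007} achieve $R_n=\mathcal O(d\log n)$.

We use two kinds of losses. The first is $\lambda\|w-w_0\|^2$, which belongs to $\mathcal E$ when $0\le2\lambda(1+\|w_0\|)^2\le1$. The second is built on
$$
\varphi(z)=z_++\tfrac14z_+^2,\qquad z_+=\max(z,0).
$$
On $(0,2]$ we have $1\le\varphi'\le2$ and $\varphi''=1/2$. Hence $e^{-\varphi/8}$ is concave and nonincreasing on $(-\infty,2]$. It follows that $\varphi(z(w))/8$ belongs to $\mathcal E$ whenever $z$ is convex, $2$-Lipschitz and at most $2$ on $\mathcal B$.

\subsection{The leader without regularization}
\begin{theorem}\label{th:plain}
Let $d\ge2$ and $w_t\in\arg\min_{\mathcal B}F_{t-1}$, with any rule for ties. For every $n\ge1$,
$$
c\,n^{1-2/(d+1)}-1\ \le\ \sup_{f_1,\dots,f_n\in\mathcal E}R_n\ \le\ C\,n^{1-1/(2d+1)} .
$$
\end{theorem}

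\begin{proof}
\emph{Lower bound.} We use small spherical caps, as in the lower bound of \citet{dong2021} on the eluder dimension of ReLU functions. Let $\varepsilon\le1/4$. Choose at least $c\,\varepsilon^{-(d-1)/2}$ unit vectors with mutual inner products at most $1-2\varepsilon$. Multiply them by each of the radii $1,1-\varepsilon,1-2\varepsilon,\dots$ that are at least $1/2$, and list the resulting points $x_1,x_2,\dots$ by decreasing norm. With $\varepsilon$ a small multiple of $n^{-2/(d+1)}$, there are at least $n+1$ points. Define
$$
f_t(w)=\frac1{16}\,\varphi\Big(\frac{x_t^Tw}{\|x_t\|}-\|x_t\|+\varepsilon\Big)+\frac{\|w-\zeta_t\|^2}{16n^2},\qquad\zeta_t=t\,x_{t+1}-(t-1)x_t .
$$
Since $\|\zeta_t\|\le2n-1$, the function $f_t$ is the average of two elements of $\mathcal E$. Its first term is nonnegative. This term is at least $\varepsilon/16$ at $x_t$, and it vanishes at $0$ and at every $x_s$ with $s>t$. The mean of $\zeta_1,\dots,\zeta_t$ is $x_{t+1}$. Hence $x_{t+1}$ is the unique minimizer of $F_t$, and $w_{t+1}=x_{t+1}$. Against the comparator $0$, each quadratic term contributes at least $-1/(4n)$. Therefore $R_n\ge(n-1)\varepsilon/16-1/4$.

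\emph{Upper bound.} Let $\delta_t=F_t(w_t)-F_t(w_{t+1})$. Then $R_n=\sum_t\delta_t$ and $0\le\delta_t\le f_t(w_t)-f_t(w_{t+1})\le2$. The concavity of $e^{-f}$ gives
$$
f\Big(\frac{w+w'}2\Big)\le\frac{f(w)+f(w')}2-\log\cosh\frac{f(w)-f(w')}2 .
$$
We sum this inequality over $f_1,\dots,f_t$ at $(w_t,w_{t+1})$. As $w_{t+1}$ minimizes $F_t$, we get
\begin{equation}\label{eq:cosh}
\sum_{s\le t}\log\cosh\frac{f_s(w_t)-f_s(w_{t+1})}2\le\frac{\delta_t}2 .
\end{equation}
Fix $\varepsilon\le1$ and partition $\mathcal B$ into at most $C\varepsilon^{-d}$ cells of diameter at most $\varepsilon/4$. Group the rounds with $\varepsilon<\delta_t\le2\varepsilon$ according to the cells of $w_t$ and $w_{t+1}$. If $s$ and $t$ are in the same group, then $f_s(w_t)-f_s(w_{t+1})\ge\varepsilon/2$. Applying \eqref{eq:cosh} to the last round of a group shows that the group has at most $C/\varepsilon$ elements. These rounds thus contribute at most $C\varepsilon^{-2d}$ to $R_n$. Summing over dyadic $\varepsilon\ge\varepsilon_0$ gives $R_n\le2n\varepsilon_0+C\varepsilon_0^{-2d}$, and we take $\varepsilon_0=n^{-1/(2d+1)}$.
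\end{proof}

\subsection{The leader with arbitrary convex regularizers}
Let $r_1,\dots,r_n:\mathcal B\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. They are chosen before the game and may depend on $n$. No monotonicity in $t$ is required. Follow The Regularized Leader plays
$$
w_t\in\arg\min_{\mathcal B}\,(F_{t-1}+r_t),
$$
with any deterministic rule for ties.

\begin{theorem}\label{th:ftrl}
There are absolute constants $c_0>0$ and $n_0$ with the following property. For every $d\ge2$, every $n\ge n_0$ and every choice of $r_1,\dots,r_n$, there exist $f_1,\dots,f_n\in\mathcal E$ such that $R_n\ge c_0\sqrt n$.
\end{theorem}

This order is exact: the standard choice $r_t(w)=\sqrt n\,\|w\|^2$ gives $R_n\le2\sqrt n$ for all convex $1$-Lipschitz losses.

\begin{proof}
Our losses depend on two coordinates only. Minimizing $r_t$ over the others, we may assume $d=2$, and we write $w=(x,v)$. Multiplying losses and regularizers by $8$ does not change the predictions, so we may use any $f$ with $f/8\in\mathcal E$. Let $N$ be the largest multiple of $16$ with $N^2\le n$. We assume $N\ge16000$, so that $n\le2N^2$, and we set
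$$
\varepsilon=1/N,\qquad\eta=10^{-6},\qquad\Lambda=\eta N .
$$
Round $t$ is \emph{mild} if $r_t$ is finite and $\Lambda$-Lipschitz on the disc of radius $1/4$ centered at $0$. The three lemmas below are proved in Appendix \ref{app:ftrl}.

\begin{lemma}\label{lem:mild}
If more than $\eta n$ rounds are not mild, some sequence of losses gives $R_n\ge\eta^2N/6400$.
\end{lemma}

We now assume that at most $\eta n$ rounds are not mild.

\emph{The sequence.} Let $a_k=2k\varepsilon$, and let $b\in\{0,\varepsilon,2\varepsilon,\dots,1/8\}$ be chosen below. We begin with $N$ copies of $\varphi(x)$, which press the leader to the left. We add $4N$ copies of $\varphi(a_0-x)$ and $4N$ copies of $\varphi(|v-b|-\varepsilon)$. Then come the stages $k=0,\dots,N/16-1$. Stage $k$ consists of
\begin{itemize}
\item $N/4$ \emph{oscillation rounds}, with losses $\varphi\big(a_k+\varepsilon-x\pm(v-b)\big)$ and signs chosen below;
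\item then $4N$ \emph{wall rounds}, with the loss $\varphi(a_{k+1}-x)$.
\end{itemize}
This takes at most $N^2$ rounds, and the remaining losses are zero. Let
$$
Q_k=[a_k,a_{k+1}]\times[b-\varepsilon,b+\varepsilon].
$$
Apart from the copies of $\varphi(x)$, all the losses played before stage $k$ vanish on $Q_k$. Each stage thus starts with no curvature in the variable $v$. For the same reason, $F_n(1/8,b)=N\varphi(1/8)$.

\emph{The choice of $b$.} A round $t$ of stage $k$ is \emph{regular} if it is mild and
$$
r_t(a_k,b+\varepsilon)-2r_t(a_k,b)+r_t(a_k,b-\varepsilon)\le\varepsilon/2 .
$$
For a mild round these second differences are nonnegative, and their sum over $b$ telescopes to at most $2\Lambda\varepsilon$. The inequality therefore fails for at most $4\Lambda$ of the $N/8+1$ values of $b$. By averaging, we fix $b$ such that at most $33\eta n\le66\eta N^2$ rounds of the stages are irregular. Regularity does not depend on the signs.

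\begin{lemma}\label{lem:loc}
At a regular round of stage $k$ we have $w_t\in Q_k$. If it is an oscillation round, the first coordinate of $w_t$ is $a_k$.
\end{lemma}

\begin{lemma}\label{lem:pair}
Let $t$ and $t+1$ be regular oscillation rounds of the same stage. Whatever the past, their signs can be chosen so that $f_t(w_t)+f_{t+1}(w_{t+1})\ge9\varepsilon/4$.
\end{lemma}

\emph{The loss during a stage.} We group the oscillation rounds into $N/8$ pairs. We choose the signs by Lemma \ref{lem:pair} when it applies, and arbitrarily otherwise. If all these rounds are regular, their total loss is at least $9/32$.

Let $F$ be the cumulative loss when the wall rounds of stage $k$ begin. Let $f(w)=\varphi(a_{k+1}-x)$ and $e(j)=\min_{Q_k}(F+jf)$, which is nondecreasing in $j$. Consider a regular wall round $t$ preceded by $j$ wall rounds of the stage. By Lemma \ref{lem:loc}, $w_t\in Q_k$. As $r_t$ varies by at most $3\Lambda\varepsilon=3\eta$ on $Q_k$, we have $(F+jf)(w_t)\le e(j)+3\eta$. With $\mu=\lceil N/1000\rceil$, it follows that
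\begin{equation}\label{eq:wall}
f(w_t)\ge\frac{e(j+\mu)-e(j)-3\eta}\mu .
\end{equation}
The right-hand side is at most $\max_{Q_k}f\le3\varepsilon$. Its sum over $0\le j<4N$ is at least $e(4N)-e(\mu)-12\eta N/\mu$. Moreover,
$$
e(4N)\ge N\varphi(a_{k+1}),\qquad e(\mu)\le N\varphi(a_k)+\frac N4\varphi(\varepsilon)+3\mu\varepsilon .
$$
The first bound holds because $N\varphi(x)+4N\varphi(a_{k+1}-x)$ decreases on $[a_k,a_{k+1}]$. The second comes from the point $(a_k,b)$.

The losses are nonnegative, so an irregular round lowers these estimates by at most $3\varepsilon$. If stage $k$ has $I_k$ irregular rounds, the loss of the algorithm during this stage is at least
$$
N\big(\varphi(a_{k+1})-\varphi(a_k)\big)+\Big(\frac9{32}-\frac N4\varphi(\varepsilon)-3\mu\varepsilon-\frac{12\eta N}\mu\Big)-3\varepsilon I_k .
$$
The middle term is at least $1/32-0.015-4\varepsilon\ge0.016$. The first terms sum to $N\varphi(1/8)$, which is the total loss of the comparator $(1/8,b)$. Therefore
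$$
R_n\ge0.016\,\frac N{16}-198\,\eta N\ge\frac N{2000}. \qedhere
$$
\end{proof}

\section{Conclusion and future work}\label{sec:future}
With a fixed ridge penalty, the leader has sublinear regret in logistic regression in every fixed dimension, but for $d\ge2$ only by a logarithmic factor. SOS does no better, and second-order improper corrections leave a polynomial regret. On general exp-concave losses, no schedule of convex regularizers improves on $\sqrt n$. The frozen quadratic approximations of \citet{hazan2007} therefore do more than save time: they keep curvature that the exact cumulative loss can lose.

Several gaps remain. We do not know whether SOS has sublinear regret, since our proof of Lemma \ref{lem:crit} needs $S_t=0$. Our exponent $\gamma$ is very small, so the constant in Theorem \ref{th:main}(ii) grows quickly with $d$. The two exponents of Theorem \ref{th:plain} agree only up to the factor in front of $1/d$. Finally, Theorem \ref{th:ftrl} uses nonsmooth losses and deterministic regularizers. The best rate for smooth losses, or for random regularizers against an oblivious adversary, is still to be determined.

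\appendix

\section{Details for the proofs of Theorem \ref{th:main} and Proposition \ref{prop:sos}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:track}]
In this proof $C$ depends only on $p$, and $n$ is large in terms of $p$.

\emph{Step 1: a small residual locates the iterate.} Assume $\|S_t\|\le\sqrt M$ and write $\theta_t=(Mu,v)$. Let $n_\pm$ and $m_\pm$ count the rows $\pm a$ and $b^\pm$ before round $t$. The two coordinates of $S_t$ satisfy
\begin{align*}
MS_t^{(1)}&=-n_+\sigma(-u)+n_-\sigma(u)+\rho+\frac{M^2u}p,\\
S_t^{(2)}&=\frac vp-\frac{m_+}2\,\sigma\Big(\frac{Mu-v}2\Big)+\frac{m_-}2\,\sigma\Big(\frac{Mu+v}2\Big).
\end{align*}
Here $\rho$ is the contribution of the rows $b^\pm$. It vanishes during Phase 1, and $0\le\rho\le JM=K/10$ afterwards. We compare the first expression with the bound $|MS^{(1)}_t|\le M^{3/2}$.
\begin{itemize}
\item If $u>1$, then $\sigma(u)\ge2\sigma(-u)$. As $n_+\le2n_-+2$, we get $MS_t^{(1)}\ge M^2/p-2$, which is impossible.
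\item If $u<-1$, the first three terms have a nonpositive sum. During Phase 1 this follows from $n_+\ge n_-$. Afterwards it follows from $n_+=2K\ge n_-$ and $\sigma(1)-\sigma(-1)>0.4$. Hence $MS_t^{(1)}\le-M^2/p$, which is impossible.
\item If $t$ or $t-1$ is in Phase 2, then $n_+=2K$ and $n_-=K$. As $3\sigma(1/4)-2<-0.3$, the inequality $u<1/4$ would give $MS_t^{(1)}\le-K/5+M^2/(4p)$, which is impossible.
\end{itemize}
Thus $|u|\le1$, and $u\ge1/4$ in the situation of the last item. In $S_t^{(2)}$, each complete pair $(b^+,b^-)$ contributes a term with the sign of $v$, and at most one row is unpaired. Hence $|v|\le p(\sqrt M+1/2)\le M/8$, and $\|\theta_t\|\le2M$. In the situation of the last item, $\theta_t^Tb^\pm\le-M/16\le-2\log n$. This proves the lemma for FTL.

\emph{Step 2: the residual of SOS stays small.} Let $t$ belong to one of the three phases and assume $\|S_t\|\le\sqrt M$. At least half of the first $t$ rows are $\pm a$, and $\ell''\ge1/6$ on $[-1,1]$. By Step 1,
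$$
H_t\succcurlyeq\operatorname{diag}\Big(\frac t{12M^2},\frac1p\Big).
$$
If $z_t=\pm a$, this gives $\Delta_t^TH_t\Delta_t=g_t^TH_t^{-1}g_t\le12/t$. In Phase 1 all the rows have norm $1/M$, so \eqref{eq:resb} yields $\|S_{t+1}-S_t\|\le C/(Mt)$. In Phase 3 it yields $\|S_{t+1}-S_t\|\le C/t\le C/K$.

Now let $t$ be in Phase 2. We have $\ell''(\theta_t^Tb^\pm)\le n^{-2}$, so the off-diagonal entry of $H_t$ has modulus at most $1/n$. The first line of the system $H_t\Delta_t=-g_t$ gives
$$
|\Delta_t^{(1)}|\le\Big(\frac12+\frac pn\Big)\frac{12M^2}t\le\frac{4M^2}K .
$$
In \eqref{eq:resb}, the $3K$ rows $\pm a$ then contribute at most $CKM^{-3}(M^2/K)^2\le C/J$. The rows $b^\pm$ contribute at most $C/n$.

Summed over the three phases, these bounds total at most a constant $C$. Since $S_1=0$ and $C\le\sqrt M$, an induction on $t$ shows that $\|S_t\|\le\sqrt M$ for all $t$ and that $V\le C$. Step 1 then applies at every round.
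\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
We write $\theta_t=\theta_t^*$ and $u_-=\max(-u,0)$. The idea is that the leader cannot stay at one place during many critical rounds, and that it must leave on the correct side of most of the rows. When these rows span the relevant subspace, the leader is confined to an acute cone and advances linearly. This contradicts a diffusive bound on its displacement. The cone argument is related to the proof that self-contracted curves have finite length \citep{daniilidis2015}.

\emph{Step 1: a clock.} Let $\tau_t=t+E_{t-1}$. This clock increases by at least $1$ per round, and $\tau_n-\tau_1<2n$. For $s\le t$, strong convexity gives $\Phi_{s-1}(\theta_t)\ge E_{s-1}+\|\theta_t-\theta_s\|^2/(2p)$. Since $\Phi_{t-1}(\theta_t)=E_{t-1}$ and $\ell(u)\ge u_-$, we obtain
\begin{equation}\label{eq:energy}
\frac{\|\theta_t-\theta_s\|^2}{2p}+\sum_{s\le s'<t}(\theta_t^Tz_{s'})_-\le\tau_t-\tau_s .
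\end{equation}

\emph{Step 2: the induction.} Let $\beta=1/(36d^2)$. We prove the following statement for $k=0,\dots,d$.
\begin{quote}
Let $m\ge1$ be an integer. Let $A$ be a set of critical rounds whose clock values lie in a half-open interval of length $m$, and whose rows lie within distance $1/m$ of a subspace $U$ of dimension $k$. Then $|A|\le CL^{d+3}m^{1-\beta^k}$.
\end{quote}
The lemma is the case $k=d$ and $m=2n$. Note that $|A|\le m$ always holds. If $k=0$ and $A$ is not empty, \eqref{eq:ftl} gives $1/L\le p/(2m^2)$, so that $|A|\le\sqrt{pL}$.

Let $k\ge1$ and $q=\lceil m^\beta\rceil$. If $2q>m$ or $\log L>q$, then $m\le CL$ and there is nothing to prove. We therefore assume $2q\le m$ and $\log L\le q$. We cut the clock interval into $N\le2m/q$ half-open intervals of length at most $q$. They split $A$ into consecutive blocks $A_1,\dots,A_N$.

A block is \emph{thin} if some unit vector $v\in U$ satisfies $|v^Tz_s|\le1/(2q)$ for all its rounds $s$. It is \emph{thick} otherwise. The rows of a thin block are within $1/m+1/(2q)\le1/q$ of $U\cap v^\perp$. By the induction hypothesis, the thin blocks contain at most
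$$
N\cdot CL^{d+3}q^{1-\beta^{k-1}}\le CL^{d+3}m^{1-\beta^k}
$$
rounds. It remains to count the rounds in the thick blocks.

\emph{Step 3: the leader does not stay.} Let $\Pi$ be the orthogonal projection onto $U$. For $s,t\in A$, \eqref{eq:energy} gives $\|\theta_t-\theta_s\|\le\sqrt{2pm}$. Since $\|z_s-\Pi z_s\|\le1/m$ and round $s$ is critical,
\begin{equation}\label{eq:proj}
\big|z_s^T\theta_t-z_s^T\Pi(\theta_t-\theta_s)\big|\le\log L+\sqrt{2p}.
\end{equation}
Consider a subset $A'\subset A$ on which the points $\Pi\theta_s$ are at mutual distances at most $1$, and the rows $z_s$ at mutual distances at most $1/(2pL)$. Let $t$ be its last round. By \eqref{eq:ftl}, $|\Delta_t^Tz_t|\ge1/L$. Hence $|\Delta_t^Tz_s|\ge1/(2L)$ for all $s\in A'$. By \eqref{eq:proj}, these rows have margins of modulus at most $\log L+C$ on the segment $[\theta_t,\theta_{t+1}]$, so that $\ell''\ge c/L$ at these margins. Expanding $\Phi_t$ around its minimizer $\theta_{t+1}$ yields
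$$
\frac p2\ge\delta_t\ge\frac{c\,|A'|}{L^3}.
$$
We now cover the possible values of $\Pi\theta_s$ and $z_s$ by such small sets. For every $r\ge1$ we conclude that
\begin{equation}\label{eq:stay}
\text{a ball of radius $r$ contains $\Pi\theta_s$ for at most $Cr^dL^{d+3}$ rounds $s\in A$.}
\end{equation}

\emph{Step 4: a thick block defines a cone.} For each thick block $j$ we fix a round $t_j\in A_j$. For thick blocks $i<j$ we set
$$
x_j=\Pi\theta_{t_j},\qquad Z_i=\sum_{s\in A_i}z_s,\qquad e_{ij}=\sum_{s\in A_i}(z_s^T\theta_{t_j})_- .
$$
For $s\in A_i$ we have $\|\theta_s-\theta_{t_i}\|\le\sqrt{2pq}$. Together with \eqref{eq:proj} and $\log L\le q$, this gives
$$
z_s^T(x_j-x_i)\ge z_s^T\theta_{t_j}-Cq .
$$
We apply the identity $u=|u|-2u_-$ to each $z_s^T(x_j-x_i)$. Block $i$ is thick and has at most $q$ rounds, so
\begin{equation}\label{eq:cone}
Z_i^T(x_j-x_i)\ge\frac{\|x_j-x_i\|}{2q}-2e_{ij}-Cq^2 .
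\end{equation}
Moreover, for any integer $0\le i_0<j$, \eqref{eq:energy} gives
\begin{equation}\label{eq:budget}
\sum_{i_0<i<j,\ i\text{ thick}}e_{ij}\le(j-i_0)\,q .
\end{equation}

\emph{Step 5: counting the thick blocks.} We have $\|Z_i\|\le q$. We may thus partition the thick blocks into at most $Cq^{2d}$ classes, within which the vectors $Z_i$ are at mutual distances at most $1/(4q)$. Fix a class and let $Z$ be one of its vectors. For $i<j$ in the class, we call $i$ a \emph{predecessor} of $j$ if
$$
e_{ij}\le q^{2d+2}\qquad\text{and}\qquad\|x_j-x_i\|\ge r:=C_1q^{2d+3}.
$$
For a large enough constant $C_1$, \eqref{eq:cone} then implies
$$
Z^T(x_j-x_i)\ge\frac r{4q}-2q^{2d+2}-Cq^2\ge1 .
$$
We build a chain by starting from the last block of the class and moving to the latest predecessor as long as there is one. Each move lowers $Z^Tx_j$ by at least $1$. The range of $Z^Tx_j$ is at most $q\sqrt{2pm}$, so the chain has at most $Cq\sqrt m$ elements.

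Let $j$ be an element of the chain and $i_0$ the next one, with $i_0=0$ if there is none. No block of the class strictly between $i_0$ and $j$ is a predecessor of $j$. By \eqref{eq:budget} and \eqref{eq:stay}, there are at most $(j-i_0)q^{-2d-1}+Cr^dL^{d+3}$ such blocks. Summing along the chain, the class has at most
$$
Nq^{-2d-1}+Cq\sqrt m\;r^dL^{d+3}
$$
blocks. We multiply by the number of classes and by $q$. The thick blocks therefore contain at most
$$
CN+CL^{d+3}q^{2d^2+5d+2}\sqrt m\ \le\ Cm^{1-\beta}+CL^{d+3}m^{3/4}
$$
rounds, where we used $2d^2+5d+2\le9d^2$. Both terms are at most $CL^{d+3}m^{1-\beta^k}$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sos}]
Let $q_t=\Delta_t^TH_t\Delta_t=-g_t^T\Delta_t$. By convexity, $\Phi_t(\theta_t)-\Phi_t(\theta_{t+1})\le-(S_t+g_t)^T\Delta_t$. Hence
$$
\delta_t+(S_{t+1}-S_t)^T(\theta_t-\theta)\le q_t+(S_{t+1}-S_t)^T(\theta_{t+1}-\theta).
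$$
In \eqref{eq:res}, put $u=(\theta_t+\lambda\Delta_t)^Tz_s$. Then $z_s^T(\theta_{t+1}-\theta)$ differs from $u$ by at most $p+\|\theta\|$. Since $u\,\ell'''(u)\le0$,
$$
\ell'''(u)\,z_s^T(\theta_{t+1}-\theta)\le(p+\|\theta\|)\,\ell''(u)\le e^p(p+\|\theta\|)\,\ell''(\theta_t^Tz_s).
$$
It follows that $(S_{t+1}-S_t)^T(\theta_{t+1}-\theta)\le e^p(p+\|\theta\|)q_t/2$. In Lemma \ref{lem:id}, the first two terms sum to at most $\Phi_n(\theta)$, so
$$
R_n(\theta)\le\frac{\|\theta\|^2}{2p}+\Big(1+\frac{e^p(p+\|\theta\|)}2\Big)\sum_{t=1}^nq_t .
$$
We have $q_t\le z_t^TH_t^{-1}z_t\le p$. We also have $H_t\succcurlyeq G_t:=I/p+\frac14e^{-D}\sum_{s\le t}z_sz_s^T$. The determinant identity of \citet[Lemma 11.11]{cesa2006} gives
$$
\tfrac14e^{-D}z_t^TG_t^{-1}z_t=1-\frac{\det G_{t-1}}{\det G_t}\le\log\frac{\det G_t}{\det G_{t-1}} .
$$
Summing over $t$ yields $\sum_tq_t\le4e^Dd\log(1+pn)$.
\end{proof}

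\section{Details for the proofs of Theorem \ref{th:improper} and Proposition \ref{prop:snml}}\label{app:improper}

\begin{proof}[Proof of Lemma \ref{lem:steer}]
Write $\nabla\Phi_t(\vartheta_j)=(G_1,G')$. If $G'\ne0$, we append $m=\lceil2\|G'\|/\varepsilon\rceil$ copies of the row $\varepsilon(-1,\lambda G'/\|G'\|)$. They add to the gradient at $\vartheta_j$ the vector
$$
m\varepsilon\,\sigma_\lambda\,\big(1,-\lambda G'/\|G'\|\big),
$$
where $\sigma_\lambda\in[1/2,1]$ is continuous in $\lambda$. By the intermediate value theorem, some $\lambda\in[0,1]$ cancels $G'$.

Let $G_1'$ be the first coordinate of the new gradient, so that $|G_1'|\le3\Gamma$. The gradient of the row $(\lambda,0)$ is $(-\lambda\sigma(-\lambda B),0)$. For $|\lambda|\le1/B$ its first coordinate takes every value in $[-1/(4B),1/(4B)]$. Thus $\lceil4B|G'_1|\rceil$ identical rows of type I cancel $G_1'$. The gradient at $\vartheta_j$ is now zero. The bounds on the number of rows and on their norms follow from the two counts and from $1/B\le\varepsilon\le1$.
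\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:snml}]
By \eqref{eq:ftl}, the loss of SNML at round $t$ is $E_t-E_{t-1}+\rho_t$, where
$$
\rho_t=\log\sum_{y=\pm1}\sigma(yu_t)e^{\delta_t^y}\le C\sum_{y=\pm1}\sigma(yu_t)\,\delta_t^y .
$$
Hence $R_n(\theta)\le\|\theta\|^2/(2p)+\sum_t\rho_t$.

The matrix $H_t$ does not depend on $y_t$. Within distance $p$ of $\theta_t^*$, the Hessian of $\Phi_t$ lies between $e^{-p}H_t$ and $e^pH_t$. This ball contains both $\theta^*_{t+1}$ and $\theta_t^*-e^{-p}H_t^{-1}g_t$. Therefore $\delta_t^y$ is within a factor $e^p$ of $\frac12\sigma(-yu_t)^2X_t^TH_t^{-1}X_t$. It follows that
$$
\rho_t\le C\ell''(u_t)X_t^TH_t^{-1}X_t\le C\min\big(e^{-|u_t|},e^{|u_t|}\delta_t\big)\le C\min\big(e^{-|u_t|},\sqrt{\delta_t}\big).
$$
Take $L=n^{\gamma/(d+4)}$, and assume $L\ge2$ as before. A round that is not critical has $\rho_t\le C/\sqrt L$. By Lemma \ref{lem:crit} the critical rounds contribute at most $Cn/L$. Thus $\sum_t\rho_t\le Cn/\sqrt L$.
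\end{proof}

\section{Details for the proof of Theorem \ref{th:ftrl}}\label{app:ftrl}

\begin{proof}[Proof of Lemma \ref{lem:mild}]
We normalize $\min r_t=0$. Consider the four discs of radius $0.1$ centered at the points $(\pm0.6,\pm0.6)$. Suppose that each contains a point where $r_t\le\Lambda/4$. The convex hull of these four points contains $[-1/2,1/2]^2$, so $0\le r_t\le\Lambda/4$ on the disc of radius $1/2$. By convexity $r_t$ is then $\Lambda$-Lipschitz on the disc of radius $1/4$, and round $t$ is mild.

Consequently there is one of the four discs, with center $w_0$, on which $r_t>\Lambda/4$ for at least $\eta n/4$ rounds. At every round we play $f(w)=\lambda\|w-w_0\|^2$ with $\lambda=\Lambda/(16n)$. Then $0\le F_{t-1}\le\Lambda/4$ on $\mathcal B$, so $\min(F_{t-1}+r_t)\le\Lambda/4$. At those rounds $w_t$ lies outside the disc and $f(w_t)\ge\lambda/100$. Since $f(w_0)=0$, we get $R_n\ge\eta n\lambda/400=\eta^2N/6400$.
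\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Let $\Psi=F_{t-1}+r_t$. The box $Q_k$ lies in the interior of the disc of radius $1/4$. Let $w=(x,v)$ be close to $Q_k$. We project it onto $Q_k$ in two moves.

First we replace $x$ by $\max(x,a_k)$ and clip $v$ to $[b-\varepsilon,b+\varepsilon]$. Let $\rho$ be the $\ell_1$ length of this move.
\begin{itemize}
\item The $4N$ copies of $\varphi(a_k-x)$ and the $4N$ copies of $\varphi(|v-b|-\varepsilon)$ together decrease by at least $4N\rho$.
\item The copies of $\varphi(x)$, the oscillation losses of stage $k$ and $r_t$ together increase by at most $(2N+N/2+\Lambda)\rho$.
\item The wall losses of stage $k$ do not increase. All the other losses are nonnegative and vanish at the new point.
\end{itemize}
So $\Psi$ decreases strictly if $\rho>0$.

Next, if $x>a_{k+1}$, we lower $x$ to $a_{k+1}$. Only the copies of $\varphi(x)$ and $r_t$ change, and $\Psi$ decreases strictly because $N>\Lambda$.

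A minimizer of $\Psi$ over $Q_k$ is therefore a local minimizer, hence a global one, and no point outside $Q_k$ and close to it is a minimizer. The set of minimizers is convex, so it is contained in $Q_k$.

At an oscillation round no wall loss of stage $k$ has been played. On $Q_k$, the function $\Psi$ then increases in $x$ with slope at least $N-N/2-\Lambda>0$. This forces the first coordinate of $w_t$ to be $a_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
By Lemma \ref{lem:loc}, $w_t=(a_k,b+s_t)$ and $w_{t+1}=(a_k,b+s_{t+1})$ with $|s_t|,|s_{t+1}|\le\varepsilon$, whichever sign is played at round $t$. At the point $(a_k,b+s)$ with $|s|\le\varepsilon$, the two possible losses are
$$
\varphi(\varepsilon\pm s)=\varphi(\varepsilon)\pm\Big(1+\frac\varepsilon2\Big)s+\frac{s^2}4\ \ge\ \varepsilon\pm s .
$$
If $|s_t|\ge\varepsilon/4$, we play the sign of $s_t$ and then the sign of $s_{t+1}$. The total loss is at least $9\varepsilon/4$.

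Assume now $|s_t|<\varepsilon/4$, and define the convex function
$$
\psi(s)=F_{t-1}(a_k,b+s)+r_{t+1}(a_k,b+s)+\frac{s^2}4,\qquad|s|\le\varepsilon .
$$
According to the sign played at round $t$, the point $s_{t+1}$ minimizes $\psi(s)\pm(1+\varepsilon/2)s$. Suppose that both signs lead to $|s_{t+1}|<\varepsilon/2$. Then the slopes of $\psi$ are at least $1$ on $[\varepsilon/2,\varepsilon]$ and at most $-1$ on $[-\varepsilon,-\varepsilon/2]$. Hence
$$
\psi(\varepsilon)-2\psi(0)+\psi(-\varepsilon)=\int_0^\varepsilon\big(\psi'(s)-\psi'(-s)\big)\,ds\ge\varepsilon .
$$
On the other hand, $\psi(s)-r_{t+1}(a_k,b+s)$ is an affine function plus at most $N/4$ terms $s^2/4$. As round $t+1$ is regular, this second difference is at most $\varepsilon/2+N\varepsilon^2/8<\varepsilon$, a contradiction.

Some sign therefore leads to $|s_{t+1}|\ge\varepsilon/2$. We play it, and then we play the sign of $s_{t+1}$. The total loss is at least $3\varepsilon/4+3\varepsilon/2=9\varepsilon/4$.
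\end{proof}

\end{document}
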